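\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\rt}{\mathrm{root}}

\title{The Size of Exact Finite-Horizon Programs\\ for Between-Ride Routing on Street Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schneider, Kuan, Roozbehani and Dahleh reduce the routing of an idle ride-hailing driver on an $n$-node road network to a dynamic program with $n$ stages and $O(n^2)$ state--action pairs. We determine how far such a reduction can be improved. We allow any finite-horizon program whose rewards are affine in the fares and whose states and nonnegative transition weights do not depend on the fares. Its states need not correspond to locations, and it may be designed with full knowledge of traffic and request rates. We prove that on the square grid of two-way streets, for almost all request rates and travel times, the smallest such program that computes the exact optimal value in at most $H$ stages has between $cn^2 2^{cn/H}$ and $6n^2 4^{n/H}$ state--action pairs. Here $n$ is large and $c>0$ is an absolute constant. Thus, in this model, no number of stages gives subquadratic size, and quadratic size requires $\Omega(n)$ stages. In the same model, ordinary shortest paths on the grid need only size $O(n^{3/2})$.
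\end{abstract}

\section{INTRODUCTION}

Ride-hailing platforms revise their prices often, and each revision can change where an empty vehicle should go. Schneider, Kuan, Roozbehani and Dahleh \cite{SKRD} model the driver's decision as a stochastic shortest path problem that ends at the first ride request. Under a condition on where drivers can wait, they show that it is optimal to follow a simple path and then wait. The problem therefore reduces to a finite-horizon dynamic program. On a bounded-degree network with $n$ nodes, this program has $n$ stages and $O(n^2)$ state--action pairs. When fares change, only its rewards change.

There are reasons to expect a much smaller program. For ordinary shortest paths in a planar network, nested dissection gives a fixed recursion with $O(n^{3/2})$ operations \cite{LRT}. For deterministic decision problems with one discount factor, repeated doubling gives logarithmically many stages at polynomial size \cite{PT}. Both methods use states that summarize pieces of routes.

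In this paper, we show that neither improvement is possible for between-ride routing with generic data. We consider all finite-horizon programs with fare-independent states and nonnegative transition weights, and with rewards affine in the fares. We require only the exact optimal value at one origin, and only for fares that satisfy the condition of \cite{SKRD}. On a large square grid, for almost all request rates and travel times, every such program with $H$ stages has at least
\begin{equation}\label{eq:main}
c\,n^2\,2^{cn/H}
\end{equation}
state--action pairs. A simple construction has at most $6n^24^{n/H}$. The program of \cite{SKRD} therefore has optimal size up to a constant factor. Among programs of size $O(n^2)$, it also has an optimal number of stages up to a constant factor.

The closest earlier lower bounds concern fixed sequences of edge relaxations. Eppstein \cite{Epp} constructs graphs with $O(n)$ edges that require $\Omega(n^2/\log n)$ relaxations, and Hu and Kozma \cite{HK} find the optimal constant for complete graphs. A relaxation sequence is a special program in which each state is attached to one node and each action crosses at most one edge. Bounds for such sequences do not exclude methods like nested dissection. Most of our proof is devoted to removing this restriction. Its last combinatorial step adapts ideas from \cite{HK}.

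Other research treats more general computations but different problems. The Bellman--Ford recursion is essentially optimal for walks with a prescribed number of edges in a tropical model \cite{JS}, and conditionally optimal for hop-bounded paths \cite{KP}. Our problem has no hop constraint. Hertrich and Stargalla \cite{HS} study circuits with maximum, addition and positive scaling gates, which are essentially our programs. They prove exponential bounds for directed spanning trees and perfect matchings. Bakaev et al.\ \cite{BBHRY} prove depth bounds for the related input-convex ReLU networks. Our result gives both the optimal size and its dependence on depth for a path problem on a planar graph.

Section \ref{sec:model} describes the routing problem and the class of programs. Section \ref{sec:results} proves \eqref{eq:main}, which is stated formally as Proposition \ref{prop:main}. Section \ref{sec:alg} gives the matching construction, and Section \ref{sec:scope} discusses the assumptions.

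\section{Technical Model}\label{sec:model}

This section recalls the model of \cite{SKRD} and defines the programs to which our bounds apply. We write $[k]=\{1,\dots,k\}$.

\subsection{Road Network Model}

Let $G=(N,E)$ be the $\sqrt n\times\sqrt n$ grid, with a directed edge in each direction between adjacent nodes. Fix an origin $o\in N$. Every node or edge $j\in N\cup E$ has a request rate $Q_j>0$ and an expected ride profit $R_j$, which we call its \emph{fare}. Edge $e$ has travel time $T_e>0$ and speed $S_e$. The wage is $w$ and the cost per unit distance is $f$. The fares vary, and all other data are fixed.

The probability of crossing $e$ without receiving a request is $\gamma_e=\exp(-Q_eT_e)$. The expected profit from waiting at $v$ until a request arrives, and the expected profit from driving along $e$, are
\[
x_v=R_v-\frac{w}{Q_v},\quad
x_e=(1-\gamma_e)\Big(R_e-\frac{w+fS_e}{Q_e}\Big).
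\]
The map $R\mapsto x$ is an affine bijection, so we use $x$ as the input. We call $x$ \emph{admissible} if all fares are positive, all $x_v$ are nonnegative, and
\begin{equation}\label{eq:adm}
R_e-w/Q_e\le \max\{x_u,x_v\}\quad\text{for all }e=(u,v).
\end{equation}
Condition \eqref{eq:adm} is the waiting assumption of \cite{SKRD}. The condition $x_v\ge0$ makes their option of quitting irrelevant. Restricting the inputs can only strengthen a lower bound.

A \emph{route} is a simple path $e_1,\dots,e_k$ from $o$, with $k\ge0$, followed by waiting at its last node $v$. We identify it with the vector $p\in\mathbb R^{N\cup E}$ whose nonzero entries are
\[
p(e_i)=\gamma_{e_1}\cdots\gamma_{e_{i-1}},\qquad
p(v)=\gamma_{e_1}\cdots\gamma_{e_k}.
\]
Its expected profit is $\ip px$. By Propositions 1 and 2 of \cite{SKRD}, for admissible $x$ the optimal value over all policies is
\[
F(x)=\max_{p\text{ a route}}\ip px .
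\]
We use this formula to define $F$ for every $x$.

\begin{definition}
The data are \emph{generic} if the numbers $\gamma_e$, $e\in E$, are algebraically independent over $\mathbb Q$.
\end{definition}

The rates and travel times that are not generic form a set of Lebesgue measure zero.

\subsection{Finite-Horizon Programs}

\begin{definition}\label{def:program}
An \emph{$H$-stage program} $\cP$ has finitely many states, each assigned to a stage in $[H]$. One state is the root. Each state $h$ has its own nonempty finite set of actions. An action $a$ of $h$ has an affine reward $\ell_a(x)$ and weights $P_{ah'}\ge0$ on the states $h'$ of lower stages. The states with $P_{ah'}>0$ are its \emph{successors}. Values are defined by
\[
V_h(x)=\max_{a\text{ an action of }h}\Big\{\ell_a(x)+\sum_{h'}P_{ah'}V_{h'}(x)\Big\}.
\]
The \emph{size} $|\cP|$ is the total number of actions. The program is \emph{exact} if $V_\rt(x)=F(x)$ for all admissible $x$.
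\end{definition}

The states, weights and reward coefficients may depend in any way on the fixed data. Reward coefficients may be negative. An action may have any number of successors at no extra cost, and its weights need not sum to one. The definition includes finite-horizon Markov decision problems with affine rewards. It also includes Algorithm 1 of \cite{SKRD}, in which each relaxation is a state with two actions.

\section{Results}\label{sec:results}

The states of a program have no given meaning on the map, so we first recover one. We attach to each state a set of nodes, its anchors, which every route that uses the state must visit. We then choose a subnetwork in which an average action has only a bounded number of relevant anchors. Routes in this subnetwork consist of legs, each of which can be driven in 32 ways. We show that, from a given starting point, one action can account for $k$ new legs in at most $4^k$ of the $32^k$ possible cases. These facts turn a small program into a short word that contains every corner-to-corner simple path of a coarser grid. Finally, we show that such a word must be long.

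\subsection{A Normal Form}

Let $\cC$ be the set of all $x$ such that
\[
x_e\le(1-\gamma_e)\max\{x_u,x_v\}\quad\text{for all }e=(u,v).
\]

\begin{proposition}\label{prop:normal}
Every exact program can be converted, without adding actions or stages, into a program whose rewards are $\ip{\lambda_a}{x}$ with $\lambda_a\ge0$, and whose root value equals $F$ on $\cC$.
\end{proposition}

\begin{proof}
Put $z_v=1$ and $z_e=1-\gamma_e$, so that $\ip pz=1$ for every route. Put $x^0_v=0$ and $x^0_e=-(1-\gamma_e)fS_e/Q_e$. For $x\in\cC$, the input $x(t)=x^0+tx+t^2z$ is admissible for all large $t$, and
\[
F(x(t))=t^2+tF(x)+O(1).
\]
Let $\lambda_a$ be the linear part of $\ell_a$, and define recursively
\[
\mu_h=\max_a\Big\{\ip{\lambda_a}{z}+\sum_{h'}P_{ah'}\mu_{h'}\Big\}.
\]
Delete the actions that do not attain these maxima, and delete the constant terms of all rewards. Let $W_h$ be the resulting values. Induction on the stage gives
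\[
V_h(x(t))=\mu_ht^2+tW_h(x)+O(1).
\]
Hence $W_\rt=F$ on $\cC$.

We next apply reward shaping \cite{NHR}. For $j\in N\cup E$, let $\mathbf 1_j$ be the unit vector and put $\eta_h(j)=-W_h(-\mathbf 1_j)$. Then
\[
\eta_h(j)=\min_a\Big\{\lambda_a(j)+\sum_{h'}P_{ah'}\eta_{h'}(j)\Big\}.
\]
For each remaining action $a$ of $h$, replace $\lambda_a$ by the nonnegative vector $\lambda_a+\sum_{h'}P_{ah'}\eta_{h'}-\eta_h$. The value of $h$ becomes $W_h(x)-\ip{\eta_h}{x}$. Every $-\mathbf 1_j$ lies in $\cC$, and $F(-\mathbf 1_j)=0$ because some route has $p(j)=0$. Thus $\eta_\rt=0$, and the root value is unchanged.
\end{proof}

From now on $\cP$ is in this form, and $V_h$ denotes its values. A \emph{policy} $\sigma$ of $\cP$ selects one action at each state. It defines nonnegative vectors
\begin{equation}\label{eq:q}
q^\sigma_h=\lambda_{\sigma(h)}+\sum_{h'}P_{\sigma(h)h'}\,q^\sigma_{h'},
\end{equation}
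and $V_h(x)=\max_\sigma\ip{q^\sigma_h}{x}$.

We test the program on the following inputs. For $\phi:N\to\mathbb R$, let
\[
x^\phi_v=\phi(v),\quad
x^\phi_{(u,v)}=\phi(u)-\gamma_{(u,v)}\max\{\phi(u),\phi(v)\}.
\]
For $e=(u,v)$ we have $x^\phi_e\le(1-\gamma_e)\phi(u)$, so $x^\phi\in\cC$. We also have $x^\phi_e\le\phi(u)-\gamma_e\phi(v)$, with equality if $\phi(u)\le\phi(v)$. Telescoping gives $\ip p{x^\phi}\le\phi(o)$ for every route, with equality if $\phi$ is nondecreasing along $p$. In that case $p$ is optimal at $x^\phi$.

\begin{proposition}\label{prop:policy}
For every route $p$, there is a policy $\sigma_p$ with $q^{\sigma_p}_\rt=p$.
\end{proposition}

\begin{proof}
Choose $\phi$ strictly increasing along $p$. Subtract a small $\varepsilon>0$ from every coordinate of $x^\phi$ outside the support of $p$, and call the result $x$. An edge $e=(u,v)$ outside $p$ satisfies
\[
x_e\le(1-\gamma_e)\phi(u)-\varepsilon<(1-\gamma_e)x_u .
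\]
An edge of $p$ satisfies $x^\phi_e<(1-\gamma_e)\phi(u)$, and hence $x_e<(1-\gamma_e)x_u$ for small $\varepsilon$. So $x$ is interior to $\cC$. Every other route has a positive entry outside the support of $p$, so $p$ is uniquely optimal at $x$. Near $x$, the maximum of the finitely many forms $\ip{q^\sigma_\rt}{\cdot}$ therefore equals $\ip p\cdot$. One of these forms must be $\ip p\cdot$.
\end{proof}

Fix such a policy for each route, and write $q^p_h$ for $q^{\sigma_p}_h$.

\begin{definition}
A route $p$ \emph{uses} a state $h$ if $h$ can be reached from the root by following successors of the actions selected by $\sigma_p$. A node $v$ is an \emph{anchor} of $h$ if, for some route $p'$ that uses $h$, the vector $q^{p'}_h$ is zero on all edges entering $v$ and positive on some edge leaving $v$. Let $D(h)$ be the set of anchors of $h$.
\end{definition}

\begin{proposition}\label{prop:use}
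Suppose that $p$ uses $h$.
\begin{enumerate}
\item The support of $q^p_h$ is contained in the support of $p$.
\item If $\phi$ is nondecreasing along $p$, then $\ip{q^p_h}{x^\phi}=V_h(x^\phi)$.
\item The route $p$ visits every node of $D(h)$.
\end{enumerate}
\end{proposition}

\begin{proof}
All terms of \eqref{eq:q} are nonnegative, so $p$ dominates a positive multiple of $q^p_h$. This proves the first claim.

The second claim holds at the root because $p$ is optimal at $x^\phi$. Suppose it holds at $h$, and let $a=\sigma_p(h)$. Then
\begin{align*}
V_h(x^\phi)&\ge\ip{\lambda_a}{x^\phi}+\sum_{h'}P_{ah'}V_{h'}(x^\phi)\\
&\ge\ip{\lambda_a}{x^\phi}+\sum_{h'}P_{ah'}\ip{q^p_{h'}}{x^\phi}=V_h(x^\phi).
\end{align*}
Equality holds throughout, so the claim holds at each successor of $a$.

For the third claim, suppose that $p$ avoids an anchor $v$ witnessed by $p'$. Let $\phi$ be $1$ at $v$ and $0$ elsewhere. Then $x^\phi$ is positive at $v$ and on edges leaving $v$, negative on edges entering $v$, and zero elsewhere. The first two claims give $V_h(x^\phi)=0$. However, $V_h(x^\phi)\ge\ip{q^{p'}_h}{x^\phi}>0$.
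\end{proof}

\subsection{A Subnetwork with Few Anchors}

After reflecting and translating coordinates, we may assume that $o=(0,0)$ and that $G$ contains $\{0,\dots,\lfloor\sqrt n/2\rfloor\}^2$. Let $m=\lfloor\sqrt n/76\rfloor$. The \emph{sites} are the points $s=(i,j)$ of the coarse grid $\{0,\dots,m-1\}^2$.

The \emph{junction} of $s$ is the set of nodes in $[38i,38i+5]\times[38j,38j+5]$. Between the junctions of two adjacent sites lies a \emph{corridor}, which is 32 nodes long and 6 nodes wide. The \emph{zone} of $s$ is the union of its junction and its corridors. A zone has at most 804 nodes, and a node lies in at most two zones.

Choose offsets $d_s$ independently and uniformly, from $\{0,2,4\}$ when $i+j$ is even and from $\{1,3,5\}$ when it is odd. As an exception, set $d_{(0,0)}=0$. The \emph{center} of $s$ is $(38i+d_s,38j+d_s)$. For each adjacent site, an \emph{arm} of $s$ runs straight from this center to the far end of the shared corridor. By parity, the two arms in a corridor lie on distinct parallel lines. Join them by the 32 perpendicular segments in that corridor, which we call \emph{rungs}. The \emph{layout} is the union of all arms and rungs.

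For an action $a$ of a state $h$, define a set of sites $Z(a)$ as follows. If $D(h)$ lies in the layout, then $Z(a)$ consists of the sites whose zones meet $D(h)$. Otherwise $Z(a)$ is empty.

\begin{proposition}\label{prop:layout}
There is an absolute constant $C_1$ such that some layout has $\sum_a|Z(a)|\le C_1|\cP|$.
\end{proposition}

\begin{proof}
Whether a node lies in the layout depends only on the offsets of the sites whose zones contain it. Consider a node outside the zone of $(0,0)$. If it is in a junction, at least one of the three offsets avoids both its row and its column. If it is in a corridor, at least one of the offset pairs $\{0,1\}$ and $\{4,5\}$ avoids it. Nodes in no zone are always avoided. So the node lies in the layout with probability at most $8/9$.

From any set $D$ of nodes, we can greedily select at least $(|D|-804)/1608$ nodes outside the zone of $(0,0)$, no two of them in a common zone. The corresponding events are independent, so
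\[
\mathbb P(D\subseteq\text{layout})\le(8/9)^{(|D|-804)/1608}.
\]
Since $|Z(a)|\le2|D(h)|$, the expectation of $|Z(a)|$ is bounded by an absolute constant. Sum over the actions.
\end{proof}

Fix such a layout. An \emph{itinerary} is a simple path $\pi=(s_1,\dots,s_{L+1})$ of sites from $(0,0)$ to $(m-1,m-1)$. Given $\pi$, each word $\omega\in[32]^L$ defines a route $p(\omega)$ with $L$ \emph{legs}. Leg $i$ leaves the center of $s_i$ along the arm toward $s_{i+1}$, crosses rung number $\omega_i$, and follows the other arm to the center of $s_{i+1}$. The route waits at the center of $s_{L+1}$. The union $G_\pi$ of these routes is an acyclic directed graph.

Let $g_{ij}$ be the product of the $\gamma_e$ along leg $i$ when it takes rung $j$. Let $e_{ij}$ be the first edge of that rung. The factor $\gamma_{e_{ij}}$ occurs in $g_{ij}$ and in no other such product. For generic data, the $g_{ij}$ are therefore algebraically independent.

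\subsection{The Progress Made by One Action}

In this subsection the data are generic and the itinerary is fixed. Let $\alpha_{ij}$ be the product of the $\gamma_e$ along the arm from the center of $s_i$ to the tail of $e_{ij}$. The \emph{load} of a vector $q\ge0$ on leg $i$ is
\[
y_i(q)=\sum_{j=1}^{32}q(e_{ij})/\alpha_{ij}.
\]
If $q$ is supported on $p(\omega)$, only the term $j=\omega_i$ can be nonzero.

\begin{proposition}\label{prop:load}
For each state $h$ there are real numbers $\beta_{h,1},\dots,\beta_{h,L}$, independent of $\omega$, with the following property. Whenever $p(\omega)$ uses $h$, the loads of $q_h^{p(\omega)}$ satisfy
\begin{equation}\label{eq:load}
y_1=\beta_{h,1},\qquad y_{i+1}=g_{i,\omega_i}y_i+\beta_{h,i+1}\quad(i<L).
\end{equation}
\end{proposition}

\begin{proof}
Let $p(\omega)$ use $h$, put $q=q_h^{p(\omega)}$, and define
\[
\delta(v)=q(v)+\sum_{e\text{ leaving }v}q(e)-\sum_{e\text{ entering }v}\gamma_eq(e).
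\]
If $\phi$ increases strictly along every edge of $G_\pi$, Proposition \ref{prop:use} gives
\[
V_h(x^\phi)=\ip q{x^\phi}=\sum_v\delta(v)\phi(v).
\]
These functions $\phi$ form a nonempty open subset of $\mathbb R^N$. Hence $\delta$ is the same for all $\omega$ such that $p(\omega)$ uses $h$. It vanishes at nodes outside $p(\omega)$.

Let $Y_i$ consist of the nodes on the arms of $s_i$ in $G_\pi$ and, if $i>1$, the interior nodes of the rungs of leg $i-1$. Each $v\in Y_i$ is joined to the center of $s_i$ by a unique directed path in $G_\pi$. If this path leads to the center, let $\tau(v)$ be the product of its $\gamma_e$. If it leads away from the center, let $\tau(v)$ be the reciprocal of that product.

For consecutive edges $e,e'$ of $p(\omega)$ that meet at $v$, we have $q(e')=\gamma_eq(e)+\delta(v)$. Apply this from $e_{i,\omega_i}$ to $e_{i+1,\omega_{i+1}}$, and divide by $\alpha_{i+1,\omega_{i+1}}$. The nodes passed are exactly the nodes of $p(\omega)$ in $Y_{i+1}$. We obtain the recurrence in \eqref{eq:load} with
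\[
\beta_{h,i}=\sum_{v\in Y_i}\tau(v)\delta(v).
\]
The same calculation starting at $o$ gives $y_1=\beta_{h,1}$.
\end{proof}

A state that summarizes a middle piece of a route has a load that returns to zero. This is easy to arrange if all the $g_{ij}$ are equal. For generic data it is rare, even if the constants in \eqref{eq:load} are chosen with knowledge of the data.

\begin{proposition}\label{prop:close}
Let $g_{ij}$, for $i\in[k]$ and $j\in[32]$, be algebraically independent. Let $\beta_1,\dots,\beta_{k+1}$ be any real numbers. For $\omega\in[32]^k$, put $y_1=\beta_1$ and $y_{i+1}=g_{i,\omega_i}y_i+\beta_{i+1}$. At most $2^k$ words satisfy
\[
y_1,\dots,y_k\ne0,\qquad y_{k+1}=0.
\]
\end{proposition}

\begin{proof}
Call these words solutions, and suppose that one exists. Build a solution $\omega^*$ one letter at a time. At position $i$, let $t_i$ be the number of letters that extend the current prefix to a prefix of a solution. Choose a letter that retains the most solutions. The number of solutions is then at most
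\[
t_1\cdots t_k\le2^{\sum_i(t_i-1)}.
\]

Form a list of $J=1+\sum_i(t_i-1)$ solutions. Begin with $\omega^*$. For $i=k,k-1,\dots,1$, add one solution for each of the $t_i-1$ other letters available at position $i$, agreeing with $\omega^*$ before that position. A word $\omega$ added at step $i$ involves the number $g_{i,\omega_i}$, and no earlier word in the list does. Call this number its pivot. Let the pivot of $\omega^*$ be $g_{1,\omega^*_1}$.

In any solution, $g_{i,\omega_i}=(y_{i+1}-\beta_{i+1})/y_i$. We can compute $y_i$ forward from $y_1$, and $y_{i+1}$ backward from $y_{k+1}=0$. So each pivot lies in the field generated by the $\beta$'s and the other $k-1$ numbers $g_{l,\omega_l}$ of its word. Those numbers are non-pivots or pivots of earlier words. By induction along the list, all $32k$ numbers $g_{ij}$ lie in the field generated over $\mathbb Q$ by the $k+1$ numbers $\beta_i$ and the $32k-J$ non-pivots. Comparing transcendence degrees gives $J\le k+1$. Hence $\sum_i(t_i-1)\le k$.
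\end{proof}

The \emph{front} of a vector $q\ge0$ is the least $u\in[L+1]$ such that $y_i(q)>0$ for all $i$ with $u\le i\le L$. Let $\psi_t(\omega)$ be the least front of $q_h^{p(\omega)}$ over the states $h$ in stages $1,\dots,t$ that $p(\omega)$ uses. If there is no such state, let $\psi_t(\omega)=L+1$. Since the root vector is $p(\omega)$,
\begin{equation}\label{eq:front}
\psi_0(\omega)=L+1,\qquad\psi_H(\omega)=1.
\end{equation}

\begin{proposition}\label{prop:jump}
There are sets $\cB(a,u,k)\subseteq[32]^k$ of size at most $4^k$, for actions $a$ and integers $u,k\ge1$ with $u+k-1\le L$, with the following property. If $u=\psi_t(\omega)<\psi_{t-1}(\omega)$, then
\[
(\omega_u,\dots,\omega_{u+k-1})\in\cB(a,u,k)
\]
for some $k\ge\psi_{t-1}(\omega)-u$ and some action $a$ in stage $t$ with $s_u\in Z(a)$.
\end{proposition}

\begin{proof}
Fix $a$, $u$, and an order on the successors of $a$. For a word starting at position $u$, define the \emph{formal loads} of each successor $h'$ by setting $y_u=\beta_{h',u}$ and then following the recurrence in \eqref{eq:load}. Let $\cB(a,u,k)$ consist of the words of length $k$ that can be cut into consecutive pieces so that a piece starting at position $i$ obeys this rule.
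\begin{enumerate}
\item If $\lambda_a(e_{ij})>0$ for some $j$, the piece is the single letter given by the least such $j$.
\item Otherwise, some successor has nonzero formal load at $i$. The formal load of the first such successor next vanishes at a position $i+r\le L$, and the piece has length $r$.
\end{enumerate}
There are $2^{k-1}$ ways to choose the cuts. The letters before position $i$ determine all formal loads at $i$. Given those letters, Proposition \ref{prop:close} leaves at most $2^r$ choices for a piece of length $r$. Thus $|\cB(a,u,k)|\le4^k$.

Now suppose that $u=\psi_t(\omega)<\psi_{t-1}(\omega)$, and put $p=p(\omega)$. Then $p$ uses a state $h$ in stage $t$ for which $q=q^p_h$ has front $u$. Let $a=\sigma_p(h)$.

The vector $q$ is positive on $e_{u,\omega_u}$. If $u>1$, it is zero on $e_{u-1,\omega_{u-1}}$. Walk backward along $p$ from $e_{u,\omega_u}$ for as long as $q$ is positive. The walk stops at an anchor of $h$ in the zone of $s_u$, possibly at $o$ if $u=1$. By Proposition \ref{prop:use}, all anchors of $h$ lie on $p$, and hence in the layout. Therefore $s_u\in Z(a)$.

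If $u>1$, then $y_{u-1}(q)=0$. All terms of \eqref{eq:q} are nonnegative, so every successor has zero load on leg $u-1$. By \eqref{eq:load}, the formal loads equal the true loads from position $u$ onward. This also holds if $u=1$.

Starting at $i=u$, cut off pieces of $\omega$ while $i<\psi_{t-1}(\omega)$. If $\lambda_a(e_{ij})>0$, then $j=\omega_i$, because $q$ is supported on $p$. This gives a piece of the first kind. Otherwise, $y_i(q)>0$ implies that some successor has positive load at $i$. Every successor is used by $p$ and lies in a stage below $t$, so its front is at least $\psi_{t-1}(\omega)>i$. A successor with positive load at $i$ therefore has zero load on a later leg. This gives a piece of the second kind. The process ends at a position $u+k$ with $\psi_{t-1}(\omega)\le u+k\le L+1$.
\end{proof}

\subsection{Words That Contain All Itineraries}

A word \emph{contains} a sequence if that sequence occurs in it as a subsequence. Let $\Lambda(B)$ be the least length of a word over $[B]$ that contains every permutation of $[B]$. Kleitman and Kwiatkowski \cite{KK} proved that, for every $\varepsilon>0$,
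\begin{equation}\label{eq:kk}
\Lambda(B)\ge B^2-C_\varepsilon B^{7/4+\varepsilon}.
\end{equation}
Hu and Kozma \cite{HK} apply \eqref{eq:kk} to complete graphs. Separately, they analyze recursively nested blocks that can be visited in any order, with a factor $\binom{B+1}{2}$ at each level. The next auxiliary bound combines these two ideas on a grid.

Let $U(m_1,m_2)$ be the least length of a word over $[m_1]\times[m_2]$ that contains every simple grid path from $(1,1)$ to $(m_1,m_2)$. This function is positive and symmetric. It is nondecreasing, since such a path extends to the far corner of any larger grid.

\begin{proposition}\label{prop:word}
There is an absolute constant $c_1>0$ such that $U(m,m)\ge c_1m^4$ for all $m$.
\end{proposition}

\begin{proof}
We first prove that
\begin{equation}\label{eq:rec}
U\big(B(m_1+4B),\,m_2+4B\big)\ge\Lambda(B)\,U(m_1,m_2).
\end{equation}
Place $B$ blocks in the larger grid. Block $j$ occupies rows $2B,\dots,2B+m_2-1$ and columns $X_j+1,\dots,X_j+m_1$, where $X_j=(j-1)(m_1+4B)+2B$. A \emph{traversal} of a block is a simple path in it from its lower left corner to its upper right corner.

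Any traversals of the blocks can be joined, in any order, into a simple corner-to-corner path. To see this, draw $2B-1$ lanes across the grid. Lane $i$ follows row $i$, except for the following detours. Suppose that block $j$ is $r$th in the order, and put $l=2r-1$. The lanes below lane $l$ pass under the block. For $d\ge0$, lane $l+d$ climbs from its row at column $X_j-d$ and descends to it at column $X_j+m_1+1+d$. Between these columns, lane $l$ follows the given traversal, and each lane $l+d$ with $d\ge1$ follows row $2B+m_2-1+d$. The detours around a block are nested, and those around different blocks use disjoint columns. None uses the first or last column. The lanes are therefore disjoint. Join consecutive lanes alternately at the right and left ends, and finish by climbing the last column. The odd lanes run from left to right, as required.

Now take a word that contains all simple corner-to-corner paths of the larger grid. For each block separately, repeatedly cut off the shortest prefix that contains all traversals of the block, and mark the last letter of that prefix. The marked letter belongs to the block. Each prefix cut off has at least $U(m_1,m_2)$ letters from the block. So it suffices to show that there are at least $\Lambda(B)$ marks.

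Let $j_1,\dots,j_B$ be any order of the blocks. Put $t_0=0$. Let $t_r$ be the position of the first mark of block $j_r$ after $t_{r-1}$, or $\infty$ if there is none. By the choice of marks, some traversal of block $j_r$ is not contained in the part of the word strictly between $t_{r-1}$ and $t_r$. Join these traversals in order. In an occurrence of the resulting path, the $r$th traversal ends at or after position $t_r$, by induction on $r$. Hence $t_B<\infty$. The sequence of marks thus contains every permutation, which proves \eqref{eq:rec}.

For large $m$, put $B=\lfloor m^{1/3}\rfloor$ and $m'=\lfloor m/B\rfloor-8B$. Apply \eqref{eq:rec} to $(m',m')$, transpose, and apply it again. Both sides of the resulting grid have length at most $B(m'+8B)\le m$. Hence $U(m,m)\ge\Lambda(B)^2U(m',m')$. We have $Bm'\ge m(1-9m^{-1/3})$. Using \eqref{eq:kk} with $\varepsilon=1/20$ gives, for an absolute constant $C$,
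\[
\frac{U(m,m)}{m^4}\ge\big(1-Cm^{-1/15}\big)\frac{U(m',m')}{(m')^4}.
\]
Iterate until the side length falls below a large fixed threshold. Since $1\le m'\le m/2$, the product of the factors is bounded below by a positive constant.
\end{proof}

\subsection{The Lower Bound}

\begin{proposition}[Main result]\label{prop:main}
There are absolute constants $c>0$ and $n_0$ with the following property. On the square grid with $n\ge n_0$ nodes, for generic data, every origin, and every $H\ge1$, each exact $H$-stage program has size at least $cn^22^{cn/H}$.
\end{proposition}

\begin{proof}
Use the normal form and the layout fixed above. Let $A_t(s)$ be the number of actions $a$ in stages $1,\dots,t$ with $s\in Z(a)$. Then $\sum_sA_H(s)\le C_1|\cP|$. Put
\[
\kappa=\lfloor c_1m^2/(2H)\rfloor .
\]
For each stage $t$, form a word $\Sigma_t$ over the sites. Begin with $\kappa$ copies of a list of all sites. Then consider each site $s$ and integer $k>\kappa$ for which
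\begin{equation}\label{eq:tick}
\lfloor A_t(s)/2^k\rfloor>\lfloor A_{t-1}(s)/2^k\rfloor .
\end{equation}
For each such pair, append $k$ copies of a list of the sites at grid distance less than $k$ from $s$. This adds at most $2k^3$ letters. A pair $(s,k)$ satisfies \eqref{eq:tick} in at most $A_H(s)/2^k$ stages. Thus $\Sigma=\Sigma_1\cdots\Sigma_H$ has length
\begin{align}
|\Sigma|&\le H\kappa m^2+C_1|\cP|\sum_{k>\kappa}2k^32^{-k}\notag\\
&\le\tfrac12c_1m^4+C_2|\cP|\,2^{-\kappa/2},\label{eq:length}
\end{align}
where $C_2$ is an absolute constant. The word $\Sigma$ does not depend on an itinerary.

We claim that $\Sigma$ contains $(s_L,\dots,s_1)$ for every itinerary $(s_1,\dots,s_{L+1})$. Fix the itinerary. Let $b_t$ be the least $b\in[L+1]$ such that $\Sigma_1\cdots\Sigma_t$ contains $(s_L,\dots,s_b)$, where $b=L+1$ gives the empty sequence. Then $b_0=L+1$ and $b_t$ is nonincreasing. We will find an $\omega$ such that
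\begin{equation}\label{eq:barrier}
\psi_t(\omega)\ge b_t\quad\text{for all }t.
\end{equation}
By \eqref{eq:front}, this implies $b_H=1$, which is the claim.

For $u,k\ge1$ with $u+k-1\le L$, the set
\[
I(u,k)=\{t\in[H]: u<b_t\text{ and }b_{t-1}\le u+k\}
\]
is an interval of stages. If $t\in I(u,k)$, then $\Sigma_t$ does not contain $(s_{b_{t-1}-1},\dots,s_u)$. This sequence has at most $k$ letters, all at distance less than $k$ from $s_u$. Hence $k>\kappa$, and \eqref{eq:tick} fails for $s=s_u$. So $\lfloor A_t(s_u)/2^k\rfloor$ does not increase at any stage of $I(u,k)$. It follows that these stages together have fewer than $2^k$ actions $a$ with $s_u\in Z(a)$.

For each of those actions, forbid the words of $\cB(a,u,k)$ at positions $u,\dots,u+k-1$. At most $8^k$ words are forbidden for each pair $(u,k)$. A standard count, as in \cite{Mil,Ros}, shows that all of them can be avoided. Let $M_i$ be the number of words in $[32]^i$ that violate no restriction within positions $1,\dots,i$. Then $M_0=1$ and
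\[
M_i\ge32M_{i-1}-\sum_{k=1}^i8^kM_{i-k}.
\]
If $M_j\ge16M_{j-1}$ for $1\le j<i$, the sum is at most $M_{i-1}\sum_{k\ge1}8^k16^{1-k}=16M_{i-1}$. By induction, $M_i\ge16M_{i-1}$ for all $i\le L$. So some $\omega\in[32]^L$ violates no restriction.

For this $\omega$, inequality \eqref{eq:barrier} holds at $t=0$. Suppose it first fails at $t$, and put $u=\psi_t(\omega)$. Then $u<\psi_{t-1}(\omega)$, so Proposition \ref{prop:jump} supplies an action $a$ and a length $k$ with
\[
u<b_t\le b_{t-1}\le\psi_{t-1}(\omega)\le u+k.
\]
Thus $t\in I(u,k)$. The action $a$ is in stage $t$ and has $s_u\in Z(a)$, so the word $(\omega_u,\dots,\omega_{u+k-1})\in\cB(a,u,k)$ was forbidden. This contradiction proves \eqref{eq:barrier} and the claim.

Reverse $\Sigma$ and append the site $(m-1,m-1)$. The resulting word contains every itinerary. Proposition \ref{prop:word} gives $|\Sigma|+1\ge c_1m^4$, and \eqref{eq:length} then gives
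\[
|\cP|\ge C_2^{-1}\big(\tfrac12c_1m^4-1\big)\,2^{\kappa/2}.
\]
Since $m^2=\Theta(n)$ and $\kappa\ge c_1m^2/(2H)-1$, the result follows.
\end{proof}

Proposition \ref{prop:main} also applies to circuits built from affine functions of the fares by binary maxima, sums and positive scalings. Each maximum gate becomes a state with two actions, and one more state gives the output. For generic data, an exact circuit therefore needs $\Omega(n^2)$ maximum gates, even if its other gates are free.

\section{Matching Algorithm}\label{sec:alg}

This section gives the upper bound. The construction is the value iteration of \cite{SKRD}, with several edges grouped into each action. It works for all data.
\begin{enumerate}
\item Put $H'=\min\{H,n\}$ and $k=\lceil n/H'\rceil$. For every node $v$ and $t\in[H']$, create a state $(v,t)$ in stage $t$. The root is $(o,H')$.
\item Give $(v,t)$ one action for each walk $e_1,\dots,e_j$ from $v$ with $0\le j\le k$. Its reward is $\sum_{i\le j}\gamma_{e_1}\cdots\gamma_{e_{i-1}}x_{e_i}$.
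\item Let $v'$ be the end of the walk, and put $\Gamma=\gamma_{e_1}\cdots\gamma_{e_j}$. If $t>1$, give the action weight $\Gamma$ on $(v',t-1)$. If $t=1$, add $\Gamma x_{v'}$ to its reward.
\end{enumerate}

\subsection{Proof of Correctness}

\begin{proposition}\label{prop:upper}
This program is exact, uses at most $H$ stages, and has size at most $6n^24^{n/H}$.
\end{proposition}

\begin{proof}
By induction on $t$, the value of $(v,t)$ is the best profit from following a walk of at most $tk$ edges from $v$ and then waiting. Every such plan is a valid policy for the driver, so the root value is at most $F(x)$ for admissible $x$. Since $H'k\ge n$, the plans at the root include every route. Hence equality holds.

If $H\le n$, there are at most $n^2$ states, each with at most $\frac43\,4^k\le\frac{16}3\,4^{n/H}$ actions. If $H>n$, there are $n^2$ states with at most five actions each.
\end{proof}

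For generic data, Propositions \ref{prop:main} and \ref{prop:upper} show that size $O(n^2)$ is attainable exactly when $H=\Omega(n)$. Polynomial size is attainable exactly when $H=\Omega(n/\log n)$.

\section{Role of the Assumptions}\label{sec:scope}

The lower bound does not require transcendental data. Genericity enters only through Proposition \ref{prop:close}. For a given grid, that proposition is applied to finitely many layouts, itineraries and intervals of legs. By real quantifier elimination, the vectors $\gamma\in(0,1)^E$ for which its conclusion fails in one of these cases are described by sign conditions on finitely many nonzero rational polynomials. If this set contained a point where none of the polynomials vanishes, it would contain a neighborhood of that point, and hence a generic point. Proposition \ref{prop:main} therefore holds outside the zero set of one nonzero polynomial. In particular, it holds on an open dense set and for a dense set of rational vectors $\gamma$.

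Some assumption on the data is necessary for the exponential factor. Suppose that all $\gamma_e$ equal one number $\gamma$. Let $W_j(u,v)$ be the best profit collected along a walk of exactly $j$ edges from $u$ to $v$. Then
\[
W_{i+j}(u,v)=\max_{v'}\{W_i(u,v')+\gamma^iW_j(v',v)\},
\]
where terms with no corresponding walk are omitted. Splitting lengths in half gives an exact program of polynomial size with $O(\log n)$ stages, as in \cite{PT}.

Finally, our bounds concern programs whose structure is fixed before the fares are known. An algorithm that compares fare-dependent values to decide which node to process next is outside Definition \ref{def:program}. Examples are the Dijkstra-like methods of Andrews and Vladimirsky \cite{AV} for randomly terminated processes. Proposition \ref{prop:main} does not bound their running time.

\section{Conclusion}

This paper determines the trade-off between size and horizon for exact programs, in the sense of Definition \ref{def:program}, for between-ride routing on square grids with generic data. The minimum size is $\Theta(n^2)\,2^{\Theta(n/H)}$. Auxiliary states, shortcuts and stochastic transitions reduce the size of the program in \cite{SKRD} by at most a constant factor.

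Several questions remain. Our proof uses exact equality, and it gives no bound in terms of an allowed error. It also leaves open whether quadratic size is necessary when all streets have the same probability of producing a request. Future research could also seek the best constant in the exponent.

\end{document}
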